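# WarmMuon: Warm-Starting the Cached Transform Makes Muon Forget the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon steps along the polar factor of its momentum matrix, and CacheMuon saves work by reusing the left transform that produced an earlier polar factor. When that transform fails a residual test, CacheMuon discards it and solves from scratch. We ask whether it could instead be the starting point of the new solve. The resulting method, WarmMuon, has the same residuals as CacheMuon on any momentum sequence, but its direction carries a rotation that accumulates over refreshes. We prove that under Gaussian gradient noise this rotation breaks the optimizer even when every solve is exact. On every smooth objective, WarmMuon with fixed momentum and small step size $\eta$ stays near its starting point for almost $\eta^{-2}$ steps. On a family of strongly convex quadratics, warm-starting at every step makes the average gradient norm diverge almost surely, for every step size and momentum. Under the schedule that gives Muon its $N^{-1/4}$ rate, the expected average grows like $N^{1/4}$. We also determine how much warm starting is safe: a sum of angles gives a sharp alignment guarantee, and capping this sum restores convergence.

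## 1 Introduction

Muon trains matrix parameters with the polar factor of their momentum [1]. This factor is computed by Newton–Schulz iterations, whose number grows with the condition number of the input [2]. Dev, Bohara, Takáč and Horváth [3] reduce the cost with CacheMuon, which stores a left transform $Q$ and applies it to later normalized momenta $X$. A residual gate accepts the candidate $QX$ if it is close enough to semi-orthogonal.

The expensive case is a cache miss. CacheMuon has then already formed $QX$ and its Gram matrix, yet it drops both and orthogonalizes $X$. The rejected candidate may be far better conditioned than $X$. Moreover, the solver of [3] already multiplies local transforms together across its internal restarts, so continuing from $QX$ would be a very small change.

We ask whether this change is sound: *can the cache be repaired, or must it be rebuilt?* There are reasons to expect that repair works. The repaired direction has zero residual, and a single repair always leaves it positively aligned with the momentum.

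Repeated repair nevertheless fails. A product of symmetric transforms need not be symmetric, so the cache acquires a rotation. The gate cannot detect this rotation and the solver does not correct it. Gradient noise randomizes it until the expected update vanishes. It can also settle near $-I$, after which the method maximizes the loss. We make four contributions:

- We prove that the warm-started method stalls on **every** smooth objective, under Gaussian noise of any positive size (Theorem 4.2).
- We prove almost sure divergence on quadratics for all step sizes and momenta, and an $N^{1/4}$ lower bound under the standard schedule (Theorem 4.3).
- We find the exact worst-case alignment after a sequence of warm starts of total angle at most $\pi/2$. This gives a restart rule with Muon's convergence rate (Theorem 5.1, Corollary 5.2).
- We compute the rate at which wide layers lose the Muon direction, with an error bound uniform in time and momentum (Theorem 6.1).

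## 2 Related Work

**Preconditioned orthogonalization.** Turbo-Muon applies a diagonal scaling before Newton–Schulz and shows that the output stays positively aligned with the input [4]. A sharp Kantorovich bound for one diagonal scaling appears in [5, Proposition A.4]. These are the closest precedents for Theorem 5.1. We treat arbitrarily many noncommuting factors, and positivity can already fail with two warm starts.

**Convergence and nonconvergence of Muon.** Inexact Muon converges when its direction stays close to the polar factor [6]. The analysis in [3] obtains this closeness by writing the cache as a function of one past Gram matrix. A warm-started cache depends on the whole past. Known obstructions for ordinary Muon include cycling at a fixed step size [7] and a biased mean update [8]. The failures proved here occur in settings where ordinary Muon satisfies its usual guarantee.

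**Recursive whitening.** A whitening transform is determined only up to an orthogonal factor [9]. Multiplicative updates like ours are classical in source separation [10]. They also appear in PSGD, whose preconditioner $Q^\top Q$ is unaffected by that factor [11]. Muon applies $Q$ itself, so the factor enters the parameter update.

**Products of positive definite matrices.** Ballantine showed that such products give every real matrix of positive determinant [12]. Abdelgalil and Georgiou give a constructive treatment motivated by control [13], and Gustafson introduced operator angles to decide when a product stays positive [14]. That symmetric steps can produce a rotation is therefore known. Our results concern the rotation produced by gradient noise and its feedback on optimization.

## 3 Method

Let $W_t\in\mathbb R^{n\times m}$ with $2\le n\le m$. We write $|\cdot|$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius, spectral and nuclear norms. Given stochastic gradients $g_t$ and $\beta\in[0,1)$, set $M_0=0$ and
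$$
M_t=\beta M_{t-1}+(1-\beta)g_t,\qquad X_t=M_t/|M_t|,\qquad A_t=X_tX_t^\top .
$$
Momenta have full row rank, and $\operatorname{polar}(Y)=(YY^\top)^{-1/2}Y$. Unless stated otherwise, inner solves are exact, so that any failure is due to the warm start.

### 3.1 Cold refresh

CacheMuon starts from $Q_1=A_1^{-1/2}$. At each later step it forms
$$
Y_t=Q_{t-1}X_t,\qquad \mathrm{err}_t=|Y_tY_t^\top-I|/\sqrt n .
$$
If $\mathrm{err}_t\le\gamma$, the step is a *hit* and $Q_t=Q_{t-1}$. Otherwise it is a *miss* and $Q_t=A_t^{-1/2}$, which we call a cold refresh. In both cases
$$
D_t=Q_tX_t,\qquad W_{t+1}=W_t-\eta D_t .
$$
Let $a_t$ be the latest refresh time up to $t$. We call $A_{a_t}$ the *anchor*.

### 3.2 WarmMuon

WarmMuon keeps the initialization, gate and parameter update. On a miss it orthogonalizes the rejected candidate:
$$
Q_t=(Y_tY_t^\top)^{-1/2}Q_{t-1},\qquad D_t=\operatorname{polar}(Y_t). \tag{1}
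$$
For $\gamma=0$, equation (1) holds at every step after the first, and every direction is exactly semi-orthogonal.

## 4 Convergence Analysis

**Assumptions.** Let $F$ be the objective and $\mathcal F_t$ the history through step $t$.

**(A1)** $\|\nabla F(W)-\nabla F(W')\|_{\rm tr}\le L\|W-W'\|_{\rm sp}$ for all $W,W'$.

**(A2)** $g_t=\nabla F(W_t)+\zeta_t$, with $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\zeta_t|^2\mid\mathcal F_{t-1}]\le\sigma^2$.

**(G)** The $\zeta_t$ in (A2) are i.i.d. Gaussian with a nonsingular covariance on $\mathbb R^{n\times m}$.

The first two are the standard assumptions used in [3]. Under (G), momenta have full row rank almost surely.

We first identify the difference between the two refresh rules. For $A,B\succ0$, define
$$
R(A,B)=\operatorname{polar}(A^{-1/2}B^{1/2})\in SO(n).
$$
This matrix is unchanged by positive rescaling of either argument.

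> **Proposition 4.1 (Warm refreshes accumulate a rotation).** Given the same momenta, WarmMuon and CacheMuon have the same residuals, hits and misses. Their directions satisfy
> $$D_t^{\rm warm}=O_tD_t^{\rm cache},\qquad O_1=I,\qquad O_t=O_{t-1}R(A_{a_{t-1}},A_{a_t}).$$

*Remark.* No test on the singular values of the candidate can detect $O_t$.

> **Theorem 4.2 (Stalling on every objective).** Assume (A1) and (G). Fix $W_1$, $\beta\in[0,1)$ and $0\le\gamma<(n-1)/\sqrt n$. There is a constant $C$ such that, for all $N\ge1$, $0<\eta\le1/2$ and $0<\epsilon\le1$, WarmMuon satisfies
> $$
> \mathbb P\Big(\max_{t\le N}|W_t-W_1|\ge\epsilon\Big)\le\frac C\epsilon\Big(\eta\sqrt{N\log(1/\eta)}+\eta^2N\log^{3/2}(1/\eta)\Big).
> $$
> In particular, for $\eta=N^{-3/4}$,
> $$\frac1N\sum_{t=1}^N\|\nabla F(W_t)\|_{\rm tr}\longrightarrow\|\nabla F(W_1)\|_{\rm tr}\quad\text{in probability.}$$

*Remark.* For Muon with the same parameters and $F$ bounded below, the expected average is asymptotically at most $2\sigma\sqrt{n(1-\beta)}$ (Corollary 5.2). WarmMuon makes no progress however small this quantity is. At $n=1280$ the theorem allows every $\gamma\le35$, which includes all the GPT-2 Large thresholds in [3].

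The next theorem shows that running longer, or letting $\beta\to1$, can make matters worse.

> **Theorem 4.3 (Divergence on quadratics).** Let $n$ be even and $F(W)=\frac12\langle W,HW\rangle$, where $H\in\mathbb R^{n\times n}$ is positive definite. Assume (G) and run WarmMuon with $\gamma=0$.
>
> (a) For every $\eta>0$, $\beta\in[0,1)$ and $W_1$,
> $$\frac1N\sum_{t=1}^N\|\nabla F(W_t)\|_{\rm tr}\longrightarrow\infty\quad\text{almost surely.}$$
> (b) Let $W_1=0$, $\eta=N^{-3/4}$ and $1-\beta=N^{-1/2}$. There is $c>0$ such that, for all large $N$,
> $$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(W_t)\|_{\rm tr}\ge cN^{1/4}.$$

*Remark.* Part (b) starts at the minimizer and uses the schedule and criterion for which [3] proves $O(N^{-1/4})$. The growth is of the largest possible order, since $|W_t|\le\sqrt n\,\eta t$. Appendix B contains the proofs.

## 5 Complexity and Implementation

**Cost of a warm refresh.** The cubic step $Y\leftarrow\frac12(3I-YY^\top)Y$ maps $E=I-YY^\top$ to $\frac34E^2+\frac14E^3$. If $\|E\|_{\rm sp}\le1/2$, a warm refresh therefore reaches residual $\epsilon$ in $O(\log\log(1/\epsilon))$ products, whatever the conditioning of the momentum. It is worth knowing how many such refreshes are safe.

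**Angle trigger.** For $T\succ0$ with condition number $\kappa$, put
$$
\theta(T)=\arcsin\frac{\kappa-1}{\kappa+1}.
$$
By the Kantorovich inequality, this is the maximum angle between a nonzero vector $u$ and $Tu$ [14].

> **Theorem 5.1 (Sharp angle budget).** Let $Q=T_k\cdots T_1T_0$ with every $T_j\succ0$, and let $D=QX$ have full row rank. If
> $$\Theta:=\theta(T_1)+\dots+\theta(T_k)+\theta(DD^\top)\le\pi/2,$$
> then
> $$\langle D,X\rangle\ge\sigma_{\min}(D)\cos\Theta\,\|X\|_{\rm tr}.$$
> In particular, a cold refresh followed by $k$ exact warm refreshes of total angle $\Theta\le\pi/2$ gives $\langle D,X\rangle\ge\cos\Theta\,\|X\|_{\rm tr}$. For any prescribed angles in $[0,\pi/2)$, with any total $\Theta$, there are momenta for which $\langle D,X\rangle/\|X\|_{\rm tr}$ is arbitrarily close to $\cos\Theta$.

The cold factor $T_0$ does not enter $\Theta$, and neither does the dimension. The general inequality also covers hits and inexact solves with positive definite local transforms.

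*Guarded WarmMuon* uses $\gamma=0$ and adds up the angles of its warm refreshes. If the sum would exceed a budget $\Theta_0<\pi/2$, it refreshes cold and resets the sum (Appendix A). Upper bounds on the angles suffice. For example, the angle is at most $\arcsin\|Y_tY_t^\top-I\|_{\rm sp}$ when this norm is below one.

> **Corollary 5.2 (Convergence with a budget).** Assume (A1), (A2) and $F_*=\inf F>-\infty$. Put $e_t=\|M_t-\nabla F(W_t)\|_{\rm tr}$. Guarded WarmMuon satisfies
> $$
> \frac1N\sum_{t=1}^N\mathbb E\|\nabla F(W_t)\|_{\rm tr}\le\frac1{\cos\Theta_0}\left[\frac{F(W_1)-F_*}{N\eta}+\frac{2\mathbb Ee_1}{N(1-\beta)}+\frac{2\beta L\eta}{1-\beta}+2\sigma\sqrt{n(1-\beta)}+\frac{L\eta}2\right].
> $$
> This is $O(N^{-1/4})$ under the schedule of Theorem 4.3(b). The case $\Theta_0=0$ is Muon.

## 6 Examples

**Two warm refreshes can give ascent.** Take $\gamma=0$ and
$$
M_1=\begin{pmatrix}9&0\\0&1\end{pmatrix},\qquad M_2=M_1\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad M_3=M_2\begin{pmatrix}1&-1\\-1&2\end{pmatrix}=\begin{pmatrix}-9&27\\-3&8\end{pmatrix}.
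$$
Both candidates are symmetric positive definite, so $D_1=D_2=D_3=I$. Hence $\langle D_3,M_3\rangle=-1$.

**Forgetting time of a wide layer.** The constant in Theorem 4.2 depends on the dimension, which leaves open whether large layers escape the effect. In the following model they do not.

> **Theorem 6.1 (Forgetting rate).** Let $(M_t)_{t\ge0}$ be the stationary momentum of gradients with i.i.d. centered Gaussian entries. Refresh cold at time $0$ and warm at every later step. With a universal constant $C$,
> $$
> \sup_{t\ge0}\left|\frac1n\mathbb E\langle D_t,\operatorname{polar}(M_t)\rangle-e^{-\nu t}\right|\le C\sqrt{\frac nm},\qquad \nu=\frac{(1-\beta^4)(n-1)(n+2)}{64m^2}.
> $$

The expectation is the cached/fresh cosine that [3] uses as a diagnostic. For large $n$ and $\beta$ near one, its decay time $1/\nu$ is about $16(m/n)^2/(1-\beta)$ steps. This does not grow when the layer is enlarged at a fixed aspect ratio.

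## 7 Discussion and Limitations

Our negative results concern the warm-started variant and support the cold refresh chosen in [3]. They assume exact inner solves and Gaussian noise, and we have not proved them for a fixed number of Newton–Schulz steps. Theorem 4.3 also requires $\gamma=0$ and even $n$, the latter so that $-I\in SO(n)$. The constants in Section 4 are not explicit, and Theorem 6.1 is informative only for wide layers. We ran no training experiments, so whether the guarded method saves time in practice remains open.

## 8 Conclusion

A cached orthogonalizing transform cannot be warm-started indefinitely. Its residual may stay at zero while an accumulated rotation stalls or reverses the optimizer. A bounded total angle of warm starting is safe, and the cosine of that angle is the exact worst-case alignment.

## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
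2. N. Amsel, D. Persson, C. Musco, R. M. Gower. The Polar Express. arXiv:2505.16932.
3. B. Dev, S. Bohara, M. Takáč, S. Horváth. CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371.
4. T. Boissin, T. Massena, F. Mamalet, M. Serrurier. Turbo-Muon. arXiv:2512.04632.
5. Regret-minimax clipping under unknown gradient noise. arXiv:2612.49485.
6. E. Shulgin et al. Beyond the ideal: Analyzing the inexact Muon update. 2025.
7. A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.
8. T. Do, S. Dereich, A. Jentzen. On MUON optimization. arXiv:2608.04607.
9. A. Kessy, A. Lewin, K. Strimmer. Optimal whitening and decorrelation. arXiv:1512.00809.
10. J.-F. Cardoso, B. Laheld. Equivariant adaptive source separation. *IEEE Trans. Signal Process.* 44, 1996.
11. X.-L. Li. Stochastic Hessian fittings with Lie groups. arXiv:2402.11858.
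12. C. S. Ballantine. Products of positive definite matrices III. *J. Algebra* 10, 1968.
13. M. Abdelgalil, T. T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560.
14. K. Gustafson. *Antieigenvalue Analysis*. World Scientific, 2012.
15. M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. 2011.
16. H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
17. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. 2001.
18. Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27, 2005.

## Appendix A. Algorithms

**Guarded WarmMuon.** Take the first step with $Q=A_1^{-1/2}$ and set $\Theta=0$. For $t\ge2$:

1. Update $M_t$, and form $Y=QX_t$.
2. Let $\theta$ be $\theta((YY^\top)^{1/2})$ or an upper bound on it.
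3. If $\Theta+\theta\le\Theta_0$, set $Q\leftarrow(YY^\top)^{-1/2}Q$ and $\Theta\leftarrow\Theta+\theta$.
4. Otherwise set $Q\leftarrow A_t^{-1/2}$ and $\Theta\leftarrow0$.
5. Set $W_{t+1}=W_t-\eta QX_t$.

## Appendix B. Proofs for Section 4

Constants $c,C>0$ may change from line to line.

*Proof of Proposition 4.1.* We show by induction that the warm cache is $Q_t=O_tA_{a_t}^{-1/2}$. If this holds at $t-1$, the two candidates differ by the left factor $O_{t-1}$, so their residuals agree. A hit changes nothing. On a miss, $Z=O_{t-1}A_{a_{t-1}}^{-1/2}A_t^{1/2}$ satisfies $ZZ^\top=Y_tY_t^\top$. Then (1) gives
$$Q_tA_t^{1/2}=\operatorname{polar}(Z)=O_{t-1}R(A_{a_{t-1}},A_t).\qquad\square$$

### B.1 Stalling

We first show that averaging over one intermediate anchor strictly shrinks the rotation.

> **Lemma B.1.** Let $A,A'\succ0$ be nonproportional. Let $M$ be uniform on a closed ball of full-row-rank matrices, and put $B=MM^\top$. Then $\|\mathbb E[R(A,B)R(B,A')]\|_{\rm sp}<1$.

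*Proof.* Put $\tilde B=A^{-1/2}BA^{-1/2}$ and $\tilde A=A^{-1/2}A'A^{-1/2}$. The polar decompositions
$$A^{-1/2}B^{1/2}=\tilde B^{1/2}R(A,B),\qquad A^{-1/2}A'^{1/2}=\tilde A^{1/2}R(A,A')$$
give $B^{-1/2}A'^{1/2}=R(A,B)^\top\tilde B^{-1/2}\tilde A^{1/2}R(A,A')$. Taking polar factors,
$$R(A,B)R(B,A')=R(\tilde B,\tilde A)R(A,A').$$

Suppose the norm is one. Then there are unit vectors $u,v$ with $R(\tilde B,\tilde A)v=u$ for every $M$ in the ball. These $\tilde B$ fill an open set, so by analyticity the identity holds for all $\tilde B\succ0$. Taking $\tilde B=I$ gives $u=v$.

Work in an eigenbasis of $\tilde A$, which is not scalar. Given $i$, choose $j$ with a different eigenvalue and take $\tilde B^{-1/2}=I+\frac12(e_ie_j^\top+e_je_i^\top)$. The matrix $\tilde B^{-1/2}\tilde A^{1/2}$ is positive diagonal outside its $(i,j)$ block. That block is nonsymmetric with positive determinant. Hence $R(\tilde B,\tilde A)$ is a nontrivial rotation of the $(i,j)$ plane, and $u_i=0$. This holds for every $i$, a contradiction. $\square$

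The next proof adapts the weighted-norm argument of [15] to matrix-valued functions.

> **Lemma B.2.** Let $\beta,\gamma$ and the noise be as in Theorem 4.2, and put $q=n+2$. Suppose $g_t=G+\zeta_t$ with $G$ constant and $|G|\le K$. There are $C$ and $\vartheta<1$, uniform in $G$, such that from any state of the algorithm, relabelled as time $0$,
> $$\|\mathbb ED_{jq}\|_{\rm sp}\le C\vartheta^j(1+|M_0|)\qquad(j\ge0).$$

*Proof.* **Forcing misses.** Let $\Lambda=1+\gamma\sqrt n<n$. An accepted candidate has $\|Y\|_{\rm sp}^2\le\Lambda$, so every $D_t$ obeys this bound. With anchor $A$ and new normalized Gram matrix $B$,
$$\|Y\|_{\rm sp}^2=\lambda_{\max}(A^{-1/2}BA^{-1/2})\ge B_{ii}/A_{ii}.$$
Say that a full-rank momentum has *type* $i$ if $B_{ii}>\max(\Lambda/n,1-1/n)$. It misses against every anchor with $A_{ii}\le1/n$. Since anchors have trace one, this includes every anchor of another type.

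Choose closed balls $\mathcal K_1,\dots,\mathcal K_q$ of types $1,2,\dots,n,1,2$, such that no Gram matrix from $\mathcal K_n$ is proportional to one from $\mathcal K_q$. Suppose $M_t\in\mathcal K_t$ for $1\le t\le q$. The initial anchor has some $A_{ii}\le1/n$, so a miss occurs by step $n$. Every later step of the block also misses. Thus
$$
O_q=O_nR(A_n,A_{n+1})R(A_{n+1},A_q), \tag{2}
$$
and neither $O_n$ nor the final momentum and anchor depend on $M_{n+1}$. By Lemma B.1 and compactness, the uniform average of the product of the last two factors over $M_{n+1}\in\mathcal K_{n+1}$ has norm at most $1-\epsilon_0$, for some $\epsilon_0>0$.

**Contraction.** By Proposition 4.1, $s_t=(M_t,A_{a_t})$ is a Markov chain and $O_0^\top O_q$ is a function of its path. Define
$$(\mathcal Tf)(s)=\mathbb E_s[O_0^\top O_qf(s_q)],\qquad \mathcal V(M,A)=1+\lambda|M|.$$
We have $\mathbb E_s|M_q|\le\beta|M|+b$, where $b=K+\mathbb E|\zeta_1|$. Put $r_0=2b/(1-\beta)$. For $|M|\le r_0$, the Gaussian law of $(M_1,\dots,M_q)$ dominates $p$ times the uniform law on $\prod_t\mathcal K_t$, with $p>0$ independent of $s$ and $G$. Set $\lambda=p\epsilon_0/(2b)$.

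Let $\|f\|_{\rm sp}\le\mathcal V$ pointwise. If $|M|\le r_0$, we apply (2) to the uniform component and the triangle inequality to the rest:
$$\|\mathcal Tf(s)\|_{\rm sp}\le\mathbb E_s\mathcal V(s_q)-p\epsilon_0\le1-\tfrac12p\epsilon_0+\lambda\beta|M|.$$
If $|M|>r_0$, then
$$\|\mathcal Tf(s)\|_{\rm sp}\le\mathbb E_s\mathcal V(s_q)\le1+\tfrac12\lambda(1+\beta)|M|.$$
On their respective ranges, both bounds are at most $\vartheta\mathcal V(s)$ for a fixed $\vartheta<1$. Finally, $\mathbb ED_{jq}=O_0\mathcal T^jf(s_0)$ for $f(M,A)=A^{-1/2}M/|M|$, and $\|f\|_{\rm sp}\le\sqrt\Lambda$. $\square$

*Proof of Theorem 4.2.* Compose $\nabla F$ with the projection onto the Frobenius unit ball around $W_1$. The resulting field is bounded and Lipschitz, and using it does not change the event in the theorem. Now $\sup_t\mathbb E|M_t|\le C$.

Let $k=O(\log(1/\eta))$ be the least multiple of $q$ with $\vartheta^{k/q}\le\eta$. Given $\mathcal F_t$, compare the next $k$ gradients with gradients whose mean is frozen at its value at $W_{t+1}$. The conditional means differ by at most $C\eta k$. By the chain rule, the relative entropy of the two laws is at most $C\eta^2k^3$. Under both laws, $D_{t+k}$ is the same bounded function of the gradients. Pinsker's inequality and Lemma B.2 give
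$$\mathbb E\big|\mathbb E[D_{t+k}\mid\mathcal F_t]\big|\le C\eta k^{3/2}.$$

For $k<t\le N$, split the terms $D_t-\mathbb E[D_t\mid\mathcal F_{t-k}]$ by residue modulo $k$. Each class is a bounded martingale difference sequence of length at most $N/k$. The terms with $t\le k$ contribute at most $C\min(k,N)\le C\sqrt{kN}$. Doob's inequality yields
$$\mathbb E\max_{t\le N}|W_t-W_1|\le C\eta\big(\sqrt{kN}+N\eta k^{3/2}\big).$$
Markov's inequality proves the bound, and continuity of $\nabla F$ gives the last claim. $\square$

### B.2 Divergence

We show that a cache pointing uphill can stay that way forever, and that noise can always produce such a cache. Put $\alpha=1-\beta$ and rescale:
$$w_t=\frac\alpha\eta W_t,\qquad x_t=\frac\alpha\eta H^{-1}M_t,\qquad Z_t=\frac{\alpha^{3/2}}\eta H^{-1}\zeta_t.$$
The dynamics become
$$
w_{t+1}=w_t-\alpha D_t,\qquad x_{t+1}=\beta x_t+\alpha w_{t+1}+\sqrt\alpha Z_{t+1}. \tag{3}
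$$
In Lemmas B.3–B.5, constants may depend on the law of $Z_t$ but are **uniform in** $\alpha\in(0,1]$.

We have $x_t=P_tD_t$, where $P_t$ is a positive multiple of $H^{-1}Q_t^{-1}$. Hence $(P_t,D_t)$ lies in $\mathcal M=\{(P,D):\det P>0,\ DD^\top=I\}$. By (1), an increment $\xi=x_{t+1}-x_t$ moves this pair to
$$\Psi((P,D),\xi)=\big(P(YY^\top)^{1/2},\operatorname{polar}(Y)\big),\qquad Y=D+P^{-1}\xi.$$
The same rule holds after dividing $P$ and $\xi$ by a common positive number. With $\operatorname{sym}(B)=(B+B^\top)/2$, its derivative at $\xi=0$ is
$$
\mathcal L(P,D)\xi=(PS,\ P^{-1}\xi-SD),\qquad S=\operatorname{sym}(P^{-1}\xi D^\top). \tag{4}
$$
The following estimate uses the perturbed-state method of stochastic approximation [16].

> **Lemma B.3.** Fix a compact $\mathcal K\subset\mathcal M$ and $K>0$. Let $f(\tau,z)$ be bounded by $K$ and $K$-Lipschitz, and let $\bar z:[0,1]\to\mathcal K$ solve $\dot{\bar z}=\mathcal L(\bar z)f(\tau,\bar z)$. Let $r\ge1$ be a multiple of $\alpha$ and put $h=\alpha/r$. Suppose $z_0=\bar z(0)$ and
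> $$y_{t+1}=\beta y_t+\alpha b_t-\sqrt\alpha Z_{t+1},\qquad z_{t+1}=\Psi(z_t,\xi_t),\qquad \xi_t=hf(th,z_t)-\frac{y_{t+1}-y_t}r,$$
> where $b_t$ is adapted and $|b_t|\le K$. Then, for $0<\epsilon\le1$,
> $$\mathbb P\Big(\max_{t\le1/h}|z_t-\bar z(th)|>\epsilon\Big)\le\frac{C\delta}\epsilon,\qquad\delta=\frac{|y_0|}r+\frac1{\sqrt r}.$$

*Proof.* We may assume $\delta\le1$. Multiply $\Psi(z,\xi)-\Psi(z,0)$ by a smooth cutoff equal to one near $\mathcal K\times\{0\}$. This gives a smooth, compactly supported $\psi$ on the ambient space with $\psi(z,0)=0$. Extend $f$ to a bounded Lipschitz function and write $\mathcal L=\partial_\xi\psi(\cdot,0)$. We first study the modified recursion $z_{t+1}=z_t+\psi(z_t,\xi_t)$.

Put $v_t=y_t/r$ and $u_t=|v_t|+1/r$. Unrolling gives
$$
y_t=\beta^ty_0+O(1)-\sqrt\alpha\sum_{j=1}^t\beta^{t-j}Z_j. \tag{5}
$$
The Gaussian term has covariance at most that of $Z_1$. By summation by parts, its norm is also at most $2\max_{j\le t}|\sqrt\alpha\sum_{i\le j}Z_i|$. These facts and Doob's inequality give
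$$
\alpha\sum_{t<1/h}\mathbb Eu_t^p\le C\delta^2\quad(p=2,3,4),\qquad \mathbb E\max_{t\le1/h}|v_t|\le C\delta. \tag{6}
$$

Write $\Delta$ for a forward difference and $\mathcal L_t=\mathcal L(z_t)$. Both $\xi_t$ and $\Delta v_t$ have conditional mean $O(\alpha u_t)$ and conditional second moment $O(\alpha u_t^2)$. Moreover,
$$\Delta(z_t+\mathcal L_tv_t)=h\mathcal L_tf(th,z_t)+\big[\psi(z_t,\xi_t)-\mathcal L_t\xi_t\big]+\Delta\mathcal L_t\,\Delta v_t+\Delta\mathcal L_t\,v_t.$$
The second and third terms have conditional expected norm $O(\alpha u_t^2)$. Taylor expansion shows that the fourth has conditional mean $O(\alpha(u_t^2+u_t^3))$ and conditional second moment $O(\alpha u_t^4)$. By (6) and Doob's inequality,
$$\mathbb E\max_{t\le1/h}\Big|z_t-z_0-h\sum_{j<t}\mathcal L_jf(jh,z_j)\Big|\le C\delta.$$
Since $h\le\delta$, Grönwall's inequality gives $\mathbb E\max_t|z_t-\bar z(th)|\le C\delta$. Also $\mathbb E\max_t|\xi_t|\le C\delta$ by (6). The modified and original recursions agree when both maxima are below a fixed constant. Markov's inequality finishes the proof. $\square$

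Write $-P^{-1}=S+\Omega$ with $S$ symmetric and $\Omega$ skew. When $S$ is invertible, set
$$\phi(P)=\|S^{-1}-I\|_{\rm sp}+\|\Omega\|_{\rm sp}.$$
Then $\phi(-I)=0$, the set $\{\phi\le1/2\}$ is compact, and $\phi$ is Lipschitz near it.

> **Lemma B.4.** Let $r\ge1$ be a multiple of $\alpha$, and start (3) from a state with $\phi(P_0/r)\le1/4$. With probability at least $1-C(|w_0-x_0|/r+r^{-1/2})$, we have $|x_t|\ge c\alpha t$ for all $t$.

*Proof.* For $y_t=w_t-x_t$, equation (3) gives
$$
y_{t+1}=\beta y_t-\alpha\beta D_t-\sqrt\alpha Z_{t+1},\qquad\Delta x_t=-\alpha D_t-\Delta y_t. \tag{7}
$$
Thus $(P_t/r,D_t)$ has the form in Lemma B.3 with $f=-D$. By (4), the limiting equation has $\dot P=PS$ with $S=\operatorname{sym}(-P^{-1})$. Equivalently, $\dot S+\dot\Omega=-S(S+\Omega)$, which separates into
$$\frac d{d\tau}S^{-1}=I+\tfrac12(\Omega S^{-1}-S^{-1}\Omega),\qquad\dot\Omega=-\tfrac12(S\Omega+\Omega S).$$

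Let $a=\|S(0)^{-1}-I\|_{\rm sp}$ and $\omega=\|\Omega(0)\|_{\rm sp}$, and suppose $a+\omega\le1/2$. By the first equation, $S(\tau)^{-1}$ is orthogonally similar to $S(0)^{-1}+\tau I$. In particular, $S(\tau)\succeq I/(1+a+\tau)$. By the second, $\Omega(\tau)=E\Omega(0)E^\top$ with $\dot E=-SE/2$ and $E(0)=I$. Therefore
$$\|\Omega(\tau)\|_{\rm sp}\le\omega\frac{1+a}{1+a+\tau}.$$
All these solutions stay in one compact set for $\tau\le1$, and
$$
\phi(P(1)/2)\le\frac a2+\omega\frac{2+2a}{2+a}\le a+\omega=\phi(P(0)). \tag{8}
$$

Divide time into consecutive blocks $j=0,1,\dots$ of $r_j/\alpha$ steps, where $r_j=2^jr$. In block $j$, apply Lemma B.3 conditionally, with scale $r_j$ and tolerance $\epsilon_*2^{-j/4}$. Choose the constant $\epsilon_*$ small enough. As long as no block fails, (8) then keeps $\phi(P/r_j)\le1/2$ at the start of each block, and $|x_t|=|P_t|\ge cr_j\ge c\alpha t/2$ throughout block $j$. By (5), $\mathbb E|y_t|\le|y_0|+C$. The probability that some block is the first to fail is at most
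$$C\sum_{j\ge0}2^{j/4}\Big(\frac{|y_0|+C}{2^jr}+\frac1{\sqrt{2^jr}}\Big)\le C\Big(\frac{|y_0|}r+\frac1{\sqrt r}\Big).\qquad\square$$

> **Lemma B.5.** For each $K$ there are $p,c,\tau_0>0$ with the following property. From any state with $|w_0|+|x_0|\le K$, with probability at least $p$ we have $|x_t|\ge c(\alpha t-\tau_0)$ for all $t$.

*Proof.* We steer the process into the region of Lemma B.4 by shifting the noise, and then bound the cost of the shift. Replacing $Z_{t+1}$ by $Z_{t+1}+\sqrt\alpha\chi_t$ gives
$$\Delta x_t=\alpha d_t+\sqrt\alpha Z_{t+1},\qquad d_t=w_{t+1}-x_t+\chi_t,$$
so we can prescribe any adapted drift $d_t$. Let $r$ be a large multiple of $\alpha$, and let $J=[I\ \ 0]$.

**First stage.** For $k=\lceil1/\alpha\rceil$ steps, take $d_t=(rJ-x_0)/(\alpha k)$. Then $|w_k|\le K+2\sqrt n$, and $x_k-rJ$ is a centered Gaussian with bounded covariance. With probability $1-O(r^{-1/4})$, all singular values of $P_k/r$ are within $r^{-1/4}$ of one.

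**Second stage.** Since $n$ is even, $U=\operatorname{polar}(P_k)\in SO(n)$ is an orthogonal direct sum of plane rotations. Choose such a decomposition measurably, with angles $\varphi\in[\pi,3\pi)$. On each plane put
$$\Omega_*=\varphi\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad S_*=\sqrt{\varphi^2-\pi^2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Then $e^{\Omega_*}=U$. Also $(S_*+\Omega_*)^2=-\pi^2I$, so $e^{S_*+\Omega_*}=-I$. We use the following curve, which is standard in sub-Riemannian geometry:
$$\bar P(\tau)=r^{-1}P_k\,e^{\tau(S_*+\Omega_*)}e^{-\tau\Omega_*}.$$
It ends at $-P_kU^\top/r=-I+O(r^{-1/4})$, and $\bar P^{-1}\dot{\bar P}=e^{\tau\Omega_*}S_*e^{-\tau\Omega_*}$ is symmetric. By (4), $(\bar P(\tau),D_k)$ solves the limiting equation for $f(\tau)=\dot{\bar P}(\tau)D_k$.

For $0\le t<r/\alpha$, take $d_{k+t}=f(t\alpha/r)+y'_t$, where $y'_0=0$ and $y'_{t+1}=\beta y'_t-\sqrt\alpha Z_{k+t+1}$. Then $\Delta x_{k+t}=\alpha f(t\alpha/r)-\Delta y'_t$, so Lemma B.3 applies. With probability $1-O(r^{-1/4})$, the pair $(P/r,D)$ stays within $r^{-1/4}$ of $(\bar P,D_k)$. At the end of the stage,
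$$P/r=-I+O(r^{-1/4}),\qquad x=-rD_k+O(r^{3/4}),\qquad w=-rD_k+O(r^{3/4}).$$
Now stop shifting the noise and apply Lemma B.4. The three failure probabilities sum to $O(r^{-1/4})$. Fix $r_*$ so that this is at most $1/2$ for $r\ge r_*$, and take $r\in[r_*,r_*+1]$. The event in the lemma, with $\tau_0=r_*+3$, then has probability at least $1/2$ under the shifted law.

**Removing the shift.** The shift lasts at most $\tau_0/\alpha$ steps, and $\mathbb E|\chi_t|^2$ is bounded uniformly in $\alpha$. The relative entropy of the shifted law with respect to the original one is therefore at most $C\sum_t\alpha\mathbb E|\chi_t|^2\le C_*$. If $p'$ is the original probability of the event, data processing gives $C_*\ge\frac12\log(1/p')-\log2$. Hence $p'\ge e^{-2C_*}/4$. $\square$

*Proof of Theorem 4.3.* (a) Let $\mathcal E=\{|x_t|\to\infty\}$ and fix $K$. By Lemma B.5, $\mathbb P(\mathcal E\mid\mathcal F_t)\ge p$ whenever $|w_t|+|x_t|\le K$. By Lévy's zero–one law, this conditional probability tends to zero almost surely on $\mathcal E^c$. So the ball is visited only finitely often on $\mathcal E^c$, and the same is true on $\mathcal E$. Since $K$ is arbitrary, $|w_t|+|x_t|\to\infty$ almost surely.

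With $y_t=w_t-x_t$, we have $2|w_t|\ge|w_t|+|x_t|-|y_t|$. By (7), $|y_{t+1}|\le\beta|y_t|+\sqrt n+|Z_{t+1}|$, so the strong law bounds the time averages of $|y_t|$. The time averages of $|w_t|$ therefore diverge. Finally, $\|\nabla F(W_t)\|_{\rm tr}\ge\lambda_{\min}(H)|W_t|$.

(b) Here $Z_t=H^{-1}\zeta_t$, whose law does not depend on $N$. Since $w_1=0$ and $x_1=\sqrt\alpha Z_1$, the first state lies in a fixed ball with probability at least $1/2$. Lemma B.5 gives $\mathbb E|x_t|\ge c\alpha t-C$, and (5) gives $\mathbb E|y_t|\le C$. Hence $\mathbb E|W_t|\ge c\eta t-C\eta/\alpha$. The average over $t\le N$ is at least $cN^{1/4}-CN^{-1/4}$. $\square$

## Appendix C. Proofs for Section 5

*Proof of Theorem 5.1.* Take a spectral decomposition $T_0^{-1}=\sum_is_iu_iu_i^\top$ and put $v_i=T_k^{-1}\cdots T_1^{-1}u_i$. Then $X=\sum_is_iu_iv_i^\top D$, so $\|X\|_{\rm tr}\le\sum_is_i|D^\top v_i|$. Since $\theta(T^{-1})=\theta(T)$, the triangle inequality on the sphere bounds the angle between $u_i$ and $DD^\top v_i$ by $\Theta$. Thus
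$$\langle D,X\rangle=\sum_is_iu_i^\top DD^\top v_i\ge\cos\Theta\sum_is_i|DD^\top v_i|\ge\sigma_{\min}(D)\cos\Theta\,\|X\|_{\rm tr}.$$

For sharpness, choose $G_j\succ0$ with the prescribed angle, preserving the plane of $e_1,e_2$. Orient its eigenvectors so that it turns $G_{j-1}\cdots G_1e_1$ counterclockwise by exactly that angle. With $J=[I\ \ 0]$ and $\gamma=0$, take
$$M_{j+1}=\operatorname{diag}(1,\epsilon,\dots,\epsilon)\,G_1\cdots G_jJ,\qquad0\le j\le k.$$
By induction, the $j$th candidate is a positive multiple of $G_jJ$, and every direction equals $J$. As $\epsilon\to0$, the last momentum tends to $e_1v^\top J$ with $v=G_k\cdots G_1e_1$. The ratio tends to $e_1^\top v/|v|=\cos\Theta$. $\square$

*Proof of Corollary 5.2.* We follow the descent argument of [3]. Theorem 5.1 and $\|D_t\|_{\rm sp}=1$ give $\langle D_t,\nabla F(W_t)\rangle\ge\cos\Theta_0\|\nabla F(W_t)\|_{\rm tr}-2e_t$. By (A1),
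$$F(W_{t+1})\le F(W_t)-\eta\cos\Theta_0\|\nabla F(W_t)\|_{\rm tr}+2\eta e_t+L\eta^2/2.$$
The error $E_t=M_t-\nabla F(W_t)$ satisfies
$$E_t=\beta E_{t-1}+\beta(\nabla F(W_{t-1})-\nabla F(W_t))+(1-\beta)\zeta_t.$$
Unroll this recursion. Assumption (A1), orthogonality of the noise terms in $L^2$, and $\|\cdot\|_{\rm tr}\le\sqrt n|\cdot|$ give
$$\mathbb Ee_t\le\beta^{t-1}\mathbb Ee_1+\frac{\beta L\eta}{1-\beta}+\sigma\sqrt{n(1-\beta)}.$$
Insert this bound, sum over $t\le N$, and divide by $N\eta\cos\Theta_0$. $\square$

## Appendix D. Proofs for Section 6

Put $\alpha=1-\beta$ and $\rho=n/m$. By enlarging $C$ in Theorem 6.1, we may assume that $\rho$ is below a small universal constant. Scale $M_t$ to have $\mathcal N(0,1/m)$ entries. Put $B_t=M_tM_t^\top$ and $R_t=R(B_{t-1},B_t)$, and write $\|Z\|_2^2=\mathbb E|Z|^2/n$. Note that $\nu\asymp\alpha\rho^2$.

> **Lemma D.1.** We have $\mathbb E\|R_1-I\|_{\rm sp}^4\le C\alpha^2\rho^4$ and $\bar\nu:=\frac12\|R_1-I\|_2^2=\nu(1+O(\sqrt\rho))$.

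*Proof.* Let $a=B_0-I$ and $d=B_1-B_0$. The singular values of $M_0$ lie within $\sqrt\rho+s$ of one with probability at least $1-2e^{-ms^2/2}$ [17]. For $m\ge2n$, also $\mathbb P(\|B_0^{-1/2}\|_{\rm sp}\ge s)\le(2e/s)^{m-n+1}$ [18]. Thus, for $p\le16$, the $L^p$ norms of $\|a\|_{\rm sp}$ and $\|B_0^{-1}\|_{\rm sp}$ are $O(\sqrt\rho)$ and $O(1)$.

Next, $d=\operatorname{sym}((M_1+M_0)(M_1-M_0)^\top)$, and the two factors are independent. Restricted to the row space of the first, the second is an $n\times n$ Gaussian matrix with entry variance $2\alpha/m$. Hence the $L^p$ norm of $\|d\|_{\rm sp}$ is $O(\sqrt{\alpha\rho})$.

Binomial series express $R(I+a,I+a+d)$ as a noncommutative power series that converges absolutely in a dimension-independent neighborhood of zero. It equals $I$ when $d=0$, so every nonconstant monomial contains $d$. The linear part of $B_0^{-1/2}B_1^{1/2}$ is symmetric, and the skew part of its quadratic term is $-\frac18[a,d]$, where $[a,d]=ad-da$. Therefore, in this neighborhood,
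$$
\big\|R_1-I+\tfrac18[a,d]\big\|_{\rm sp}\le C(1+\|B_0^{-1}\|_{\rm sp})\,\|d\|_{\rm sp}(\|a\|_{\rm sp}+\|d\|_{\rm sp})^2. \tag{9}
$$
Outside it, (9) follows from
$$\|R_1-I\|_{\rm sp}\le2\|B_0^{-1/2}B_1^{1/2}-I\|_{\rm sp}\le2\|B_0^{-1}\|_{\rm sp}\|d\|_{\rm sp}.$$
Here we used that the polar factor is a nearest orthogonal matrix, and that $E=B_1^{1/2}-B_0^{1/2}$ solves $B_1^{1/2}E+EB_0^{1/2}=d$. By Hölder's inequality, the right side of (9) has $L^4$ norm $O(\sqrt\alpha\rho^{3/2})$, and $\|[a,d]\|_{\rm sp}$ has $L^4$ norm $O(\sqrt\alpha\rho)$. This proves the first claim.

Let $\xi_i,\xi_i'$ be the columns of $\sqrt mM_0$ and $\sqrt mM_1$. Put $a_i=\xi_i\xi_i^\top-I$ and $b_i=\xi'_i\xi_i'^\top-I-\beta^2a_i$. Then $[a,d]=m^{-2}\sum_{i,j}[a_i,b_j]$. The summands are orthogonal in $L^2$, because the column pairs are independent, $\mathbb Ea_i=0$ and $\mathbb E[b_i\mid\xi_i]=0$.

For symmetric $S$ we have $\mathbb E[a_iSa_i]=S+(\operatorname{tr}S)I$, and $b_i$ has $1-\beta^4$ times the covariance of $a_i$. So for $i\ne j$,
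$$\mathbb E|[a_i,b_j]|^2=2(1-\beta^4)\big(n(n+1)^2-n(n+3)\big)=2(1-\beta^4)n(n-1)(n+2).$$
The diagonal terms $[a_i,b_i]=(\xi_i^\top\xi_i')(\xi_i\xi_i'^\top-\xi'_i\xi_i^\top)$ have second moment $O(\alpha n^4)$. Hence $\frac12\|\frac18[a,d]\|_2^2=\nu(1+O(\rho))$, and (9) gives the second claim. $\square$

*Proof of Theorem 6.1.* By Proposition 4.1, the quantity to estimate is $c_t=\mathbb E\operatorname{tr}(O_t)/n$, where $O_t=R_1\cdots R_t$.

Given $M_0$, the law of $B_1$ is invariant under conjugation by orthogonal matrices that commute with $B_0$. Thus $\mathbb E[R_1\mid M_0]$ commutes with all sign changes in an eigenbasis of $B_0$, and is symmetric. It therefore equals $I-V(M_0)$, where
$$V(M_0)=\tfrac12\mathbb E[(R_1-I)(R_1-I)^\top\mid M_0].$$
Isotropy gives $\mathbb EV=\bar\nu I$, and Lemma D.1 gives $\|V\|_2\le C\alpha\rho^2$.

Let $\mathcal P$ be the transition operator of $M_t$ and put $V_k=\mathcal P^k(V-\bar\nu I)$. The operator $\mathcal P$ acts on Hermite polynomials of degree $j$ by the factor $\beta^j$. Hence $\|V_k\|_2\le\beta^k\|V\|_2$ and
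$$\|V_k(M_1)-V_k(M_0)\|_2^2\le2\max_{0\le\lambda\le\beta}(1-\lambda)\lambda^{2k}\,\|V\|_2^2\le\frac{2\beta^k}{k+1}\|V\|_2^2.$$
We have $c_{t+1}=(1-\bar\nu)c_t-\epsilon_t$, with
$$\epsilon_t=\frac1n\mathbb E\operatorname{tr}\big(O_tV_0(M_t)\big)=\frac1n\sum_{j=1}^t\mathbb E\operatorname{tr}\big(O_{j-1}(R_j-I)V_{t-j}(M_j)\big).$$
In each summand, write $V_{t-j}(M_j)$ as $V_{t-j}(M_{j-1})$ plus an increment. For the first part, conditioning on the past replaces $R_j-I$ by $-V(M_{j-1})$. Cauchy–Schwarz then gives
$$|\epsilon_t|\le\sum_{k\ge0}\Big(\beta^k\|V\|_2^2+\frac{2\sqrt{\bar\nu}\,\beta^{k/2}}{\sqrt{k+1}}\|V\|_2\Big)\le\frac{\|V\|_2^2}\alpha+C\sqrt{\frac{\bar\nu}\alpha}\,\|V\|_2\le C\alpha\rho^3.$$
Since $c_0=1$, we obtain $|c_t-(1-\bar\nu)^t|\le C\alpha\rho^3/\bar\nu\le C\rho$. Finally, Lemma D.1 gives $-\log(1-\bar\nu)=\nu(1+O(\sqrt\rho))$, so $|(1-\bar\nu)^t-e^{-\nu t}|\le C\sqrt\rho$ uniformly in $t$. $\square$
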